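# Isoperimetry in Place of Sparsity: Sample Complexity of Causal Discovery and Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples are needed to recover a dense non-linear additive Gaussian noise model. The mechanisms are smooth but nonparametric, and neither the degrees nor the depth of the graph are restricted. Suppose that the law of the $d$ variables satisfies a log-Sobolev inequality with constant $K$ and defect $D$, and that every edge has curvature at least $C_m$. We prove that $e^{D}d^{O(K\log(d/C_m))}$ samples recover the whole graph. For the inverse-polynomial margins that dense graphs force, a lower bound matches both terms of the exponent up to constants. Without an isoperimetric assumption, $\exp(d^{\Omega(1)})$ samples are necessary. We then apply the same argument to the Langevin chain, which is itself an additive noise model. For every log-Sobolev law with a Lipschitz score, quasi-polynomially many samples suffice to learn the diffusion scores above any fixed noise level to small total error.

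## 1 Introduction

The SCORE method of Rolland et al. (2022) reads the causal order of a non-linear additive Gaussian noise model from the Jacobian of its score function. Zhu et al. (2023) asked how much data this requires, and introduced a curvature margin $C_m$ to measure identifiability. Their score estimation bound contains the covering number of a class of networks whose width is exponential in the number of variables $d$. It therefore leaves open whether a dense nonparametric causal model can be learned from a subexponential sample.

**Contributions:** We show that the answer is governed by the isoperimetry of the observational law.

1. We prove that $e^{D}d^{O(K\log(d/\varepsilon))}$ samples suffice to learn the law and the score of a dense causal model to accuracy $\varepsilon$, when the causal order is unknown (Theorem 1). With $\varepsilon=C_m$, the graph is recovered exactly (Theorem 2).
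2. We prove a lower bound for all procedures (Theorem 3). For polynomially small margins, and until the right side reaches $d^{1/4}$, the minimax sample size satisfies
$$\log n^*\asymp D+K\log d\,\log(1/C_m).$$
3. We prove that $d^{O(\log^2(d/\varepsilon))}$ samples suffice for score-based generative modeling of any log-Sobolev law with a Lipschitz score (Theorem 4). No low-dimensional structure is assumed, and nothing is assumed about the scores at positive noise levels.

These are statistical results. Our estimators are not computationally efficient.

**High-level motivation and background:** If a node has $s$ parents, its mechanism is a function of $s$ variables, and standard nonparametric bounds are exponential in $s$. Those bounds measure error uniformly over the inputs. The inputs of a mechanism are, however, produced by the earlier part of the same model. If their law has no bottlenecks, then few smooth functions can be told apart under it. We make this precise through hypercontractivity.

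This observation does not yet give an estimator, because the small set of candidate functions depends on the unknown input law. In general, a uniform entropy bound over a family of input laws does not imply learnability (Dudley et al., 1994). The causal order lets us describe the input law before the mechanism that uses it. Done directly, this multiplies the error by a constant at every node. Our main device is a covering argument in which the error grows only quadratically in the number of nodes.

**Notations:** We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a tensor, or the mass of a positive measure. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. We identify laws with their densities, and write $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$ for total variation, relative entropy and Wasserstein distance. Constants $c,C>0$ may change between lines. Throughout, $d\ge2$.

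## 2 Preliminaries

### 2.1 Causal discovery

A model consists of a directed acyclic graph on $d$ nodes and equations
$$x_i=f_i(x_{\mathrm{PA}_i})+\sigma_i g_i,\qquad i=1,\dots,d,\tag{1}$$
where $\mathrm{PA}_i$ is the parent set of $i$ and the $g_i$ are independent standard Gaussians. We observe $n$ independent draws from its law $p$. The graph, the mechanisms and the noise variances are unknown.

### 2.2 Log-Sobolev inequalities

**Definition 1.** A law $\mu$ satisfies $\mathrm{LS}(K,D)$ if, for every bounded Lipschitz $u$,
$$\mathrm{Ent}_\mu(u^2):=\mathbb E_\mu\Big[u^2\log\frac{u^2}{\mathbb E_\mu u^2}\Big]\le 2K\|\nabla u\|_\mu^2+D\|u\|_\mu^2 .$$

We use the following standard facts (Bakry et al., 2014, Chapter 5).

- The standard Gaussian and its restrictions to half-lines satisfy $\mathrm{LS}(1,0)$.
- An $a$-Lipschitz image of an $\mathrm{LS}(K,D)$ law satisfies $\mathrm{LS}(a^2K,D)$. In particular, marginals inherit the inequality.
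- When $D=0$, products preserve the constant and convolutions add the constants. Bounded changes of the log-density change it by a bounded factor.

A mixture of $\mathrm{LS}(K,0)$ laws $\mu_c$ with weights $w_c\ge e^{-D}$ satisfies $\mathrm{LS}(K,D)$. Indeed, with $a_c=\mathbb E_{\mu_c}u^2$ and $\bar a=\sum w_ca_c$,
$$\mathrm{Ent}_\mu(u^2)=\sum_c w_c\,\mathrm{Ent}_{\mu_c}(u^2)+\sum_c w_ca_c\log(a_c/\bar a),\qquad a_c/\bar a\le e^D.\tag{2}$$

Suppose that $\mu$ has a smooth positive density, and let $P_t$ be the symmetric semigroup with generator $\Delta+\nabla\log\mu\cdot\nabla$. By the theorem of Gross (1975), $\mathrm{LS}(K,D)$ implies
$$\|P_tu\|_{L^2(\mu)}\le e^{D/2}\|u\|_{L^{1+\theta}(\mu)},\qquad\theta=e^{-2t/K}.\tag{3}$$

### 2.3 Score-based generative modeling (SGM)

Let $p_t$ be the law of $e^{-t/2}x+\sqrt{1-e^{-t}}\,z$, where $x\sim p$ and $z$ is an independent standard Gaussian vector. A diffusion model estimates $\nabla\log p_t$ for all $t$ above a stopping time $t_0>0$. For laws with finite second moments, the relative de Bruijn identity states that
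$$\frac12\int_{t_0}^\infty\|\nabla\log p_t-\nabla\log q_t\|_{p_t}^2\,dt=\mathrm{KL}(p_{t_0}\|q_{t_0}).\tag{4}$$

## 3 Theoretical results for causal discovery

We state the assumptions in Section 3.1, the upper bounds in Sections 3.2 and 3.3, and the lower bound in Section 3.4. The full proofs are in Appendices A–D. We fix a smoothness parameter $B\ge2$, and constants in these results depend only on $B$.

### 3.1 Assumptions

**Assumption 1 (Smooth mechanisms).** For every $i$, we have $1/B\le\sigma_i\le B$ and
$$\sup_x|\nabla^jf_i(x)|\le B^{j+1}\sqrt{j!}\qquad\text{for all }j\ge0.$$

**Remark:** The class is nonparametric. It contains $f(x)=\mathbb E\,u(x+z/B)$ for every measurable $u$ with $|u|\le B$, in any number of variables. This follows from Gaussian integration by parts and Bessel's inequality.

**Assumption 2 (Curvature margin; Zhu et al., 2023).** For every edge $j\to i$, we have $\mathbb E_p[(\partial_j^2f_i)^2]\ge C_m\sigma_i^2$.

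**Remark:** Since $|\nabla^2f_i|^2\le2B^6$, a node with $s$ parents forces $C_m\le2B^8/s$. Polynomially small margins are therefore the relevant regime for dense graphs.

**Assumption 3 (Isoperimetry).** The law $p$ satisfies $\mathrm{LS}(K,D)$, with $K\ge1$ and $D\ge0$.

**Remark:** The map from the noises $g$ to the data $x$ has Jacobian $(I-\nabla f)^{-1}\mathrm{diag}(\sigma)$, where $\nabla f=(\partial_jf_i)$. The entries of $(I-\nabla f)^{-1}$ are the local total causal effects. If this matrix has operator norm at most $\Lambda$ everywhere, then $\mathrm{LS}(B^2\Lambda^2,0)$ holds, whatever the depth and the degrees. The defect $D$ also allows many modes, by (2). In Appendix D, each hub with $\sqrt d$ children adds only $\log d$ to $D$.

We write $\mathcal M$ for the class of models satisfying Assumptions 1–3. The margin separates different graphs in total variation.

**Lemma 1.** *If two models satisfy Assumptions 1 and 2 and have different graphs, then their laws satisfy $\mathrm{TV}(p,q)\ge(cC_m/d^4)^{16}$.*

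### 3.2 Error bound for score estimation

Our estimator maximizes the likelihood over a finite set of models. This set depends only on $d,B,K,D$ and the target accuracy.

**Theorem 1.** *Let $e^{-d}\le\varepsilon\le1/2$ and $\delta\in(0,1)$. There is an estimator $\hat p$ such that, for every model satisfying Assumptions 1 and 3, if*
$$n\ge e^{D}\,d^{\,CK\log(d/\varepsilon)}\log(2/\delta),$$
*then with probability at least $1-\delta$,*
$$\mathrm{KL}(p\|\hat p)\le\varepsilon\qquad\text{and}\qquad\|\nabla\log\hat p-\nabla\log p\|_p^2\le\varepsilon .$$

**Remark:**

**1):** The score error is summed over all $d$ coordinates. The sample size is quasi-polynomial whenever $K$, $D$ and $\log(1/\varepsilon)$ are polylogarithmic in $d$.

**2):** We do not assume that the score is Lipschitz, as Zhu et al. (2023) do. Equation (7) in Appendix B shows that this condition fails as soon as one edge satisfies Assumption 2.

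### 3.3 Error bound for graph recovery

**Theorem 2.** *Let $e^{-d}\le C_m\le1/2$ and $\delta\in(0,1)$. There is an estimator that, for every model in $\mathcal M$, returns the exact graph with probability at least $1-\delta$ whenever*
$$n\ge e^{D}\,d^{\,CK\log(d/C_m)}\log(2/\delta).$$

**Proof sketch:** There are three steps.

First, fix the input law of a mechanism and cut the space into $e^H$ tiny cells, with $H$ polynomial in $d$. By (3), after time $\frac K2\log H$ the semigroup restricted to these cells has squared Hilbert–Schmidt norm at most $e^{D+2}$. Only $O(e^DH^{K\lambda})$ directions of frequency at most $\lambda$ therefore matter. A smooth mechanism is nearly determined by the components of its first few derivatives in those directions (Lemma 2).

Second, we partition the models one node at a time. Each part carries a sub-probability measure that is dominated exactly by one member and approximately by all members. Exact domination lets us apply the first step without charging for the earlier errors again (Lemma 3).

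Third, maximum likelihood over the resulting net finds a model close to $p$. By Lemma 1, that model has the correct graph.

### 3.4 Lower bound

**Theorem 3.** *There are absolute constants $c,K_0,d_0>0$ with the following property. Let $d\ge d_0$, $K\ge K_0$ and $C_m\le d^{-16}$. Any procedure that returns a valid topological order with probability at least $2/3$ for every model in $\mathcal M$ needs*
$$\log n\ge c\min\big\{D+K\log d\,\log(1/C_m),\ d^{1/4}\big\}.$$

**Remark:**

**1):** When the first term attains the minimum, Theorems 2 and 3 determine $\log n^*$ up to a constant factor, for both ordering and graph recovery. Adding isolated nodes extends this to $C_m\le d^{-a}$ for any fixed $a>0$, with the constants and the power $1/4$ depending on $a$.

**2):** Taking $D=d^{1/4}$ shows that Assumptions 1 and 2 alone require $\exp(cd^{1/4})$ samples at margin $d^{-16}$. Bounded smooth mechanisms and a curvature margin thus cannot give a sample size polynomial in $d$ and $1/C_m$. This rules out the guarantee suggested by Remark 2 after Theorem 2 of Zhu et al. (2023).

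**3):** The hard models have three layers and noise variances close to one. Their large constants $K$ or $D$ come from causal amplification.

## 4 Theoretical results for score-based generative modeling (SGM)

We now drop the causal structure of the data. The full proof is in Appendix E.

**Assumption 4 (Smooth log-Sobolev data).** The score $\nabla\log p$ is $L$-Lipschitz, $p$ satisfies $\mathrm{LS}(K,0)$, and $\mathbb E_p|x|^2\le Kd$, where $L,K\ge1$.

**Remark:** This is the standard class in the analysis of Langevin sampling (Vempala and Wibisono, 2019). The moment bound is automatic for centered data.

**Theorem 4.** *Let $t_0\in(0,1]$, $e^{-d}\le\varepsilon\le1/2$ and $\delta\in(0,1)$. There are a constant $C=C(L,K,t_0)$ and an estimator $\hat p$ such that, under Assumption 4, if*
$$n\ge d^{\,C\log^2(d/\varepsilon)}\log(2/\delta),$$
*then with probability at least $1-\delta$,*
$$\frac12\int_{t_0}^\infty\|\nabla\log p_t-\nabla\log\hat p_t\|_{p_t}^2\,dt=\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le\varepsilon .$$

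**Remark:**

**1):** The error is not divided by $d$. By Pinsker's inequality, the learned model generates $p_{t_0}$ up to total variation $\sqrt{\varepsilon/2}$.

**2):** For constant $t_0$, Theorem 3 of Zhu et al. (2023) gives a sample size exponential in $d$ once its covering number is evaluated. Under Assumption 4, we obtain a quasi-polynomial one.

**3):** The link with Section 3 is that a discretized Langevin chain is an additive Gaussian noise model, ordered by time, whose mechanism is the score. Over a constant time, its marginals satisfy a log-Sobolev inequality, so Lemmas 2 and 3 apply. A constant time also suffices to halve the Wasserstein distance to the target. We repeat this logarithmically many times.

## 5 Related Work

**Causal discovery:** Peters et al. (2014) prove identifiability of additive noise models. Bühlmann et al. (2014) analyze sparse models with additive mechanisms under an assumed likelihood gap. Jakobsen et al. (2022) treat trees. Gao et al. (2020) allow nonparametric mechanisms under equal residual variances, with bounds that inherit the nonparametric regression rate. The leaf test in Lemma 1 is due to Rolland et al. (2022), and its quantitative form to Zhu et al. (2023). Montagna et al. (2023) read parents from derivatives of the score. We know of no earlier minimax characterization for dense nonparametric models.

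**Metric entropy and isoperimetry:** Metric entropy characterizes learnability under a known input law (Benedek and Itai, 1991), but not under an unknown one (Dudley et al., 1994). The closest work to Lemma 2 is by Bizeul and Klartag (2025), who study entropy and regression for Lipschitz functions under log-concave laws through polynomial approximation. The Gaussian approximation rate for strongly log-concave laws is proved in arXiv:2612.44755. Laws of the form (1) are generally not log-concave, and we do not approximate by polynomials. Our eigenvalue count adapts the hypercontractive mixing argument of Diaconis and Saloff-Coste (1996), and is related to the threshold rank bounds of Arora et al. (2015). Vandermeulen et al. (2024) avoid the curse of dimensionality in density estimation through graph structure.

**Score matching and generative modeling:** Koehler et al. (2023) relate the efficiency of score matching within a given family to isoperimetry. Here isoperimetry bounds the size of the family itself. Wibisono et al. (2024) obtain the rate $n^{-2/(d+4)}$, up to logarithms, for Lipschitz scores. Chen et al. (2023) avoid such rates through low-dimensional data, and Gatmiry et al. (2024) give quasi-polynomial bounds for Gaussian mixtures with localized means. The preprint arXiv:2612.27425 compares learning a law with learning its clean score, assuming bounded curvature and bounded posterior covariance at every noise level. Theorem 4 needs no assumption on posterior covariances.

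## 6 Conclusion and Limitations

For smooth non-linear additive Gaussian noise models, a log-Sobolev inequality can replace sparsity. Its two parameters determine the logarithm of the sample complexity of dense causal discovery up to constants. The same covering argument gives quasi-polynomial sample complexity for diffusion models on smooth log-Sobolev data.

The main limitation is computational. We search over a net of models, and we do not show that a network trained by SGD attains our bounds. Assumption 1 requires derivatives of all orders, and Lemma 1 uses Gaussian noise. Our causal bounds match only for polynomially small margins. We do not know whether the exponent in Theorem 4 is optimal.

## References

- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
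- K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- P. Bühlmann, J. Peters, J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.*, 2014.
- M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.
- P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- R. Dudley, S. Kulkarni, T. Richardson, O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory*, 1994.
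- M. Gao, Y. Ding, B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
- K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- M. Jakobsen, R. Shah, P. Bühlmann, J. Peters. Structure learning for directed trees. *JMLR*, 2022.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- F. Montagna, N. Noceti, L. Rosasco, K. Zhang, F. Locatello. Scalable causal discovery with score matching. *CLeaR*, 2023.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
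- P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- R. Vandermeulen, W. M. Tai, B. Aragam. Breaking the curse of dimensionality in structured density estimation. *NeurIPS*, 2024.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.
- A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.
- Z. Zhu, F. Locatello, V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.
- *Learning a distribution can be exponentially easier than learning its score*. arXiv:2612.27425.
- *Gaussian-rate polynomial approximation for strongly log-concave measures*. arXiv:2612.44755.

## Appendix introduction

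Appendix A contains the covering and estimation lemmas. Appendix B proves Lemma 1. Appendix C proves Theorems 1 and 2. Appendices D and E prove Theorems 3 and 4.

## A Relevant Lemmas

**Lemma 2 (Entropy under a known input law).** *Let $R,M\ge1$ and let $k\ge1$ be an integer. Let $\mu$ be a law on $\mathbb R^m$, $m\le d$, with a smooth positive density, satisfying $\mathrm{LS}(K,D)$ and $\mathbb E_\mu|x|^4\le R^4$. Let $\mathcal F$ be a class of smooth functions with*
$$|f(0)|\le R,\qquad\sup_x|\nabla^jf(x)|\le RM^j\quad(1\le j\le k).$$
*Then $\mathcal F$ splits into at most $e^N$ sets of $L^2(\mu)$-diameter at most $4R2^{-k}$, where, for an absolute constant $C$,*
$$\log N\le D+C(KM^2+k)\log\big(dk\log(3RM)\big).$$

*Proof.* **Discretization.** Put $\beta=2^{-k}/(16M)$. Cut $[-R^2/\beta,R^2/\beta]^m$ into equal cubes of diameter at most $\beta$, and take its complement as one more cell. There are at most $e^H$ cells, where
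$$H=2+d\log(3R^2\sqrt d/\beta^2).$$
Let $\Pi$ be conditional expectation on this partition under $\mu$. Compare a Lipschitz function $u$ with its mean on each cube, and with $u(0)$ on the outer cell. This gives
$$\|u-\Pi u\|_\mu^2\le\mathrm{Lip}(u)^2\big(\beta^2+\mathbb E_\mu[|x|^2\mathbf 1_{|x|>R^2/\beta}]\big)\le2\beta^2\,\mathrm{Lip}(u)^2 .$$

**Counting low frequencies.** Apply (3) with $\theta=1/H$ and $t=\frac K2\log H$. Summing over the cells $A$ and using concavity,
$$\|P_t\Pi\|_{\rm HS}^2=\sum_A\frac{\|P_t\mathbf 1_A\|_\mu^2}{\mu(A)}\le e^D\sum_A\mu(A)^{\frac{1-\theta}{1+\theta}}\le e^D\sum_A\mu(A)^{1-2\theta}\le e^{D+2}.$$
Let $E$ be the spectral projection of minus the generator onto $[0,\lambda]$, with $\lambda=16M^2$. Since $\|Eu\|_\mu\le e^{\lambda t}\|P_tu\|_\mu$, we have $\|E\Pi\|_{\rm HS}^2\le e^{D+2}H^{K\lambda}$.

Let $Q$ project onto the right singular vectors of $E\Pi$ with singular value greater than $1/2$. Then
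$$\operatorname{rank}Q\le4e^{D+2}H^{16KM^2},\qquad\|E\Pi u\|_\mu\le\|Qu\|_\mu+\tfrac12\|u\|_\mu .$$
Write $u=(I-E)u+E(u-\Pi u)+E\Pi u$, and use $\|(I-E)u\|_\mu\le\lambda^{-1/2}\|\nabla u\|_\mu$. We obtain
$$\|u\|_\mu\le\frac1{2M}\|\nabla u\|_\mu+4\beta\,\mathrm{Lip}(u)+2\|Qu\|_\mu .\tag{5}$$
The same proof applies to tensor-valued $u$, with all operators acting entrywise.

**Iteration.** For $0\le j<k$ and $f\in\mathcal F$, the vector $M^{-j}Q\nabla^jf$ lies in a ball of radius $2R^2M$ in dimension at most $d^j\operatorname{rank}Q$. Split each ball into sets of diameter at most $R2^{-k}/4$, and group functions that fall into the same sets for all $j$. By the volume bound, there are at most $e^N$ groups, with
$$N=d^k\operatorname{rank}(Q)\log(33RM2^k).$$
This satisfies the stated bound.

For $f,f'$ in one group, put $a_j=M^{-j}\|\nabla^j(f-f')\|_\mu$. By (5),
$$a_j\le\tfrac12a_{j+1}+8\beta RM+\tfrac12R2^{-k}=\tfrac12a_{j+1}+R2^{-k}\qquad(j<k).$$
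Since $a_k\le2R$, we conclude that $a_0\le4R2^{-k}$. ∎

**Lemma 3 (Covering along an order).** *Let $\mathcal P$ be a family of laws of $(z_0,\dots,z_J)$ with a common law of $z_0$. Let $\kappa_i^q$ be the kernel that generates $z_i$ from $z_{<i}$ under $q$. Suppose that, for each $i\ge1$ and each $p\in\mathcal P$, the set $\{\kappa_i^q:q\in\mathcal P\}$ splits into at most $e^N$ sets of diameter at most $\eta$ for*
$$\rho_{i,p}(\kappa,\kappa')=\mathbb E_p\,\mathrm{TV}\big(\kappa(z_{<i}),\kappa'(z_{<i})\big).$$
*Then $\mathcal P$ splits into at most $e^{JN}$ sets of total variation diameter at most $3J^2\eta$.*

*Proof.* Write $q_{\le i}$ for the law of $(z_0,\dots,z_i)$ under $q$. We construct successively finer partitions of $\mathcal P$. At level $i$, each part $\mathcal C$ has a representative $p\in\mathcal C$ and a positive measure $\nu$ such that
$$\nu\le p_{\le i},\qquad|(\nu-q_{\le i})_+|\le i\eta\ \ \text{for all }q\in\mathcal C,\qquad|\nu|\ge1-\tfrac12i(i+1)\eta .\tag{6}$$
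At level zero there is one part, and $\nu$ is the law of $z_0$.

Given $(\mathcal C,p,\nu)$ at level $i$, split $\mathcal C$ using the partition for $\rho_{i+1,p}$. In each new part $\mathcal C'$, choose a representative $p'$ and set $\tilde\nu=\nu\otimes\kappa_{i+1}^{p'}$. For every $q\in\mathcal C'$,
$$|(\tilde\nu-q_{\le i+1})_+|\le\int\mathrm{TV}(\kappa_{i+1}^{p'},\kappa_{i+1}^q)\,d\nu+|(\nu-q_{\le i})_+|\le\eta+i\eta .$$
The integral is at most $\eta$ because $\nu\le p_{\le i}$.

Now put $\nu'=\tilde\nu\wedge p'_{\le i+1}$. The first property in (6) holds by definition. The second holds because $\nu'\le\tilde\nu$. Taking $q=p'$ above shows that $|\nu'|\ge|\nu|-(i+1)\eta$, which gives the third.

At level $J$, two laws $q,q'$ in one part satisfy $|q\wedge q'|\ge|\nu|-2J\eta\ge1-3J^2\eta$. ∎

**Lemma 4 (Maximum likelihood over a finite set).** *Let $\mathcal N$ be a finite set of densities with $|\log q(x)|\le C_0(d+|x|^2)$. Suppose that $|x|^2$ has sub-exponential norm at most $C_0d$ under $p$, and that $\log p$ is $p$-integrable. If $n\ge\log(2\#\mathcal N/\delta)$, then with probability at least $1-\delta$ the maximizer $\hat p$ of the likelihood over $\mathcal N$ satisfies*
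$$\mathrm{KL}(p\|\hat p)\le\min_{q\in\mathcal N}\mathrm{KL}(p\|q)+Cd\sqrt{\log(2\#\mathcal N/\delta)/n},$$
*where $C$ depends only on $C_0$.*

*Proof.* Each $\log q(x)$ has sub-exponential norm $O(d)$. Apply Bernstein's inequality to its empirical mean, and take a union bound over $\mathcal N$. ∎

## B Proof of Lemma 1

**Stability of derivatives.** Let $p,q$ be laws of models on the same set of at most $d$ nodes. Suppose that both satisfy Assumption 1 and that $\mathrm{TV}(p,q)\le\zeta$. We claim that
$$\|\partial^\alpha\log(p/q)\|_p^2\le Cd^4\zeta^{1/16}\qquad\text{for every derivative }\partial^\alpha\text{ of order }1,2\text{ or }3.\tag{$*$}$$

Put $u=\log(p/q)$. By (1), all partial derivatives of $\log p$ and $\log q$ of orders one to four are bounded by $Cd(1+|x|)$. Also $\mathbb E_p|x|^4\le Cd^2$. We may therefore assume $0<\zeta\le1/4$. Set $h=\zeta^{1/8}$.

The set $S=\{|q/p-1|>\sqrt\zeta\}$ has $p(S)\le2\sqrt\zeta$, and $|u|\le2\sqrt\zeta$ outside it. Translating $p$ by $h$ along one coordinate changes it by at most $Cd^2h$ in total variation, since $\int|\partial_jp|\le Cd^2$.

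The forward difference quotient for $\partial^\alpha u(x)$ with step $h$ uses at most eight points. With probability at least $1-Cd^2h$ under $p$, all of them lie outside $S$. The quotient is then at most $16\sqrt\zeta/h^3=16h$ in absolute value. It differs from $\partial^\alpha u(x)$ by at most $Cdh(1+|x|)$. Applying Cauchy–Schwarz on the exceptional event gives
$$\|\partial^\alpha u\|_p^2\le Cd^3h^2+Cd^3\sqrt{d^2h},$$
which proves $(*)$.

**Leaves and parents.** Differentiating the log-density gives
$$\partial_j^2\log p=-\frac1{\sigma_j^2}+\sum_{i:\,j\to i}\frac{\sigma_ig_i\,\partial_j^2f_i-(\partial_jf_i)^2}{\sigma_i^2}.\tag{7}$$
This is constant if $j$ is a leaf. Otherwise, let $i$ be the last child of $j$ in a topological order. Given the variables before $i$, the only random term is $g_i\partial_j^2f_i/\sigma_i$. Assumption 2 therefore gives $\mathrm{Var}_p(\partial_j^2\log p)\ge C_m$.

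If $j$ is a leaf and $a\ne j$, then $\partial_a^2\partial_j\log p=\partial_a^2f_j/\sigma_j^2$. This vanishes when $a\notin\mathrm{PA}_j$. Otherwise its squared $L^2(p)$ norm is at least $C_m/B^2$.

**Peeling.** Suppose that both models satisfy Assumption 2, and that the right side of $(*)$ is less than $C_m/B^2$. Let $j$ be a leaf for $q$. Then $\partial_j^2\log q$ is constant, so $\mathrm{Var}_p(\partial_j^2\log p)<C_m$, and $j$ is also a leaf for $p$. Applying $(*)$ to $\partial_a^2\partial_j$, and again with $p$ and $q$ exchanged, shows that its two parent sets agree.

Removing $j$ preserves both assumptions and does not increase total variation. By induction, the graphs agree. ∎

## C Proof of the upper bounds for the causal model (Theorems 1 and 2)

Put $\ell=\log(d/\varepsilon)$ and $\zeta=e^{-C_1\ell}$, where $C_1$ is a sufficiently large constant.

**A net of models.** Fix an order of the nodes. Consider the models that satisfy Assumptions 1 and 3 and are compatible with this order. We apply Lemma 3 with trivial $z_0$, with $J=d$, and with $\eta=\zeta/(3d^2)$.

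For each such model, the law of $x_{<i}$ has a smooth positive density and satisfies $\mathrm{LS}(K,D)$. Lemma 2 applies to the class of all admissible mechanisms with $R=C\sqrt d$ and $M=B\sqrt k$. For $i=1$, the mechanism is a bounded constant and a grid suffices. We also have
$$\mathrm{TV}\big(N(a,\sigma^2),N(a',\sigma'^2)\big)\le C\big(|a-a'|+|\sigma-\sigma'|\big)\qquad\text{for }\sigma,\sigma'\in[1/B,B].$$
Choose $k=\lceil C\ell\rceil$, and divide $[1/B,B]$ into $O(1/\eta)$ intervals. Since $\ell=O(d)$, the hypothesis of Lemma 3 holds with
$$\log N\le D+CK\ell\log d .$$
Take one model from each resulting part, for each of the $d!$ orders. This gives a $\zeta$-net $\mathcal N$ in total variation with $\log\#\mathcal N\le e^Dd^{CK\ell}$.

**Estimation.** All the densities satisfy $|\log q(x)|\le C(d+|x|^2)$. Moreover $|x|\le B\sqrt d+B|g|$, so Lemma 4 applies. If $\mathrm{TV}(p,q)\le\zeta$, then Cauchy–Schwarz gives
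$$\mathrm{KL}(p\|q)\le\int(p-q)\log\frac pq\le\sqrt{2\zeta}\,\Big(\int(p+q)\log^2\frac pq\Big)^{1/2}\le Cd\sqrt\zeta .$$
Hence, for $n\ge\zeta^{-1}\log(2\#\mathcal N/\delta)$, with probability at least $1-\delta$,
$$\mathrm{KL}(p\|\hat p)\le Cd\sqrt\zeta,\qquad\mathrm{TV}(p,\hat p)\le C\sqrt d\,\zeta^{1/4}.\tag{8}$$
For large $C_1$, Theorem 1 follows from (8) and from $(*)$, summed over the $d$ first derivatives.

For Theorem 2, take $\varepsilon=C_m$ and carry out the construction inside $\mathcal M$. The selected model then satisfies Assumption 2. For large $C_1$, the distance in (8) is below the threshold of Lemma 1, so its graph is the true graph. ∎

## D Proof of the lower bound (Theorem 3)

Constants in this appendix are absolute, and $d$ is large. Put $\ell=\log(1/C_m)\ge16\log d$.

### Construction

Choose positive integers $b,r\le\sqrt d$ with $b(r+1)+2\le d$. Choose $\mathcal S\subset\mathbb Z^b$ of cardinality $S$ such that:

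- $|m|^2\le\min\{r\ell/100,d\}$ for every $m\in\mathcal S$;
- $\log S\le d^{1/4}\log d$;
- for each coordinate $a$, at least a fraction $1/b$ of the vectors have $m_a\ne0$.

Let $\tau=2\Phi-1$, where $\Phi$ is the standard normal distribution function. There are $b$ standard Gaussian roots $g_a$. Each has $r$ children
$$x_{a,l}=\tau(g_a)+g_{a,l},$$
with independent standard Gaussian noises. Write $\bar x_a$ for the average of these children. Given independent standard Gaussian coefficients $\xi=(\xi_m,\xi'_m)_{m\in\mathcal S}$, define
$$W(x,u)=S^{-1/2}\sum_{m\in\mathcal S}\big[\xi_m\cos(\pi m\cdot\bar x+u)+\xi_m'\sin(\pi m\cdot\bar x+u)\big].$$
Put $\Omega^2=\ell/8$ and $\eta=e^{-2\Omega^2}/d$. The model $P_\xi^\to$ has two further nodes,
$$u\sim N(0,1+\eta^2),\qquad v=\eta W(x,u)+g_v,$$
where $u$ is a root and $g_v$ is standard Gaussian. All remaining nodes are isolated standard Gaussians. The model $P_\xi^\leftarrow$ exchanges $u$ and $v$.

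### Smoothness

Since $\tau(g)=\mathbb E\,\mathrm{sign}(g+z)$, it satisfies Assumption 1.

Each frequency of $W$, as a vector in the variables $(x,u)$, has squared norm $\pi^2|m|^2/r+1\le\Omega^2$. Thus $\nabla^jW$ is, at each point, a centered Gaussian tensor with $\mathbb E_\xi|\nabla^jW|^2\le\Omega^{2j}$. It depends only on the $b+1$ angles $(\pi\bar x,u)$ modulo $2\pi$, and it is $\Omega^jd|\xi|$-Lipschitz in them.

A net of mesh $1/(d\sqrt S)$ for these angles has logarithmic size at most $Cd$. The Gaussian maximal inequality and $\mathbb E|\xi|\le\sqrt{2S}$ give $\mathbb E_\xi\sup|\nabla^jW|\le C\sqrt d\,\Omega^j$.

Apply Markov's inequality to $\sum_j(2\Omega)^{-j}\sup|\nabla^jW|$. With probability at least $0.99$, for all $j\ge0$,
$$\sup|\nabla^j(\eta W)|\le C\eta\sqrt d\,(2\Omega)^j\le C\eta\sqrt d\,e^{2\Omega^2}\sqrt{j!}\le\sqrt{j!}.\tag{9}$$
Here we used $y^j\le e^{y^2/2}\sqrt{j!}$.

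### Margin

The edges leaving the roots $g_a$ have a constant margin. Let $y$ be a parent of $v$, and set $Z_y=\mathbb E_{x,u}[(\partial_y^2W)^2]$. This is a nonnegative quadratic form in $\xi$, with $\mathbb EZ_y\ge1/(br^4)\ge d^{-3}$.

Diagonalizing the form gives, for $s>0$,
$$\mathbb P(Z_y\le s\,\mathbb EZ_y)\le e^{1/2}\,\mathbb E\exp\Big(-\frac{Z_y}{2s\,\mathbb EZ_y}\Big)\le\sqrt{es}.$$
Take $s=d^{-3}$ and a union bound over $y$. With probability at least $0.99$, every edge into $v$ has margin at least
$$\eta^2d^{-6}=e^{-\ell/2}d^{-8}\ge C_m .$$

### Isoperimetry

Under (9), the map from the noises to the data is $C\sqrt r$-Lipschitz. The law therefore satisfies $\mathrm{LS}(C_2r,0)$ for an absolute constant $C_2$.

When $r=\lfloor\sqrt d\rfloor$, it also satisfies $\mathrm{LS}(C_2,b\log d)$, after enlarging $C_2$. To see this, split the range of each $g_a$ into the two tails beyond $\pm\sqrt{\log r}$ and intervals of length between $1/(2\sqrt r)$ and $1/\sqrt r$. Each piece has probability at least $r^{-2}$.

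- On a tail, the conditional law satisfies $\mathrm{LS}(1,0)$, and $\sqrt r\,|\tau'|\le1$.
- On an interval, it is a bounded perturbation of the uniform law, so it satisfies $\mathrm{LS}(C/r,0)$.

In either case, the conditional law of $(g_a,\tau(g_a),\dots,\tau(g_a))\in\mathbb R^{r+1}$ satisfies $\mathrm{LS}(C,0)$. The data are an $O(1)$-Lipschitz function of these vectors and the remaining noises. The full law is thus a mixture of $\mathrm{LS}(C_2,0)$ laws with weights at least $r^{-2b}\ge d^{-b}$. Now apply (2).

### Indistinguishability

Draw $\xi$, and then draw $n$ observations from $P_\xi^\to$. Given all coordinates except $v$, the $n$ values of $v$ have law $N(0,I+\eta^2G)$. Here $G\succeq0$, $G_{ss}=1$, and
$$G_{st}=\frac1S\sum_{m\in\mathcal S}\cos\big(\pi m\cdot(\bar x^s-\bar x^t)+u^s-u^t\big).$$
The variables $\tau(g_a)$ are independent and uniform on $[-1,1]$. Hence $\mathbb Ee^{i\pi(m-m')\cdot\bar x}=0$ for $m\ne m'$. It follows that $\mathbb EG_{st}^2\le1/S$ for $s\ne t$.

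The eigenvalues of $\eta^2(G-I)/(1+\eta^2)$ are at least $-1/2$, and $y-\log(1+y)\le y^2$ on that range. Therefore
$$\mathbb E\,\mathrm{KL}\big(N(0,I+\eta^2G)\,\|\,N(0,(1+\eta^2)I)\big)\le\tfrac12\mathbb E|G-I|^2\le\frac{n^2}{2S}.$$
By Pinsker's inequality, the sample is within total variation $n/(2\sqrt S)$ of a sample in which $u$ and $v$ are isolated $N(0,1+\eta^2)$ variables. This reference law is symmetric in $u$ and $v$. The mixtures for the two directions are thus within $n/\sqrt S$ of each other.

Whenever one of the two log-Sobolev bounds above implies Assumption 3, both models lie in $\mathcal M$ with probability at least $0.98$ over $\xi$. A procedure as in the theorem then orders $u,v$ correctly under each mixture with probability at least $0.98\cdot\frac23>0.65$. This requires
$$n\ge0.3\sqrt S.\tag{10}$$

### Putting things together

Take $K_0=C_2$. For the term in $K$, choose
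$$b=\lfloor\sqrt d\rfloor,\qquad r=\lfloor\min\{K/C_2,d^{1/4}\}\rfloor,\qquad k=\lfloor\min\{r\ell/100,d^{1/4}\}\rfloor .$$
Let $\mathcal S$ consist of the binary vectors with exactly $k$ ones. Then
$$\log S\ge k\log(b/k)\ge c\min\{K\ell,d^{1/4}\}\log d .$$

If $D<\log d$, this already proves the theorem. Otherwise, also choose
$$r=\lfloor\sqrt d\rfloor,\qquad b=\lfloor\min\{D/\log d,d^{1/4}\}\rfloor,\qquad\mathcal S=\{1,\dots,\lfloor d^{1/8}\rfloor\}^b .$$
Then $\log S\ge c\min\{D,d^{1/4}\log d\}$.

Both choices meet the conditions of the construction and give Assumption 3. Apply (10) to the better one. ∎

## E Proof of the error bound for score-based generative modeling (Theorem 4)

Constants now depend on $(L,K,t_0)$. Put $\ell=\log(d/\varepsilon)$ and $\rho^2=t_0\varepsilon/2$.

### Regularity after a short time

Let $t_1=\min\{t_0/2,\log(1+1/(2L))\}$. Let $\mathcal Q$ be the set of laws $q=p_{t_1}$ with $p$ satisfying Assumption 4. Each $q$ satisfies $\mathrm{LS}(K,0)$ and has second moment at most $Kd$. We claim that its score $s^q$ satisfies
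$$\sup_y|\nabla^j(w\cdot s^q)(y)|\le C^{j+1}j!\qquad(j\ge1,\ |w|=1).\tag{11}$$

Put $a=e^{-t_1/2}$ and $v=1-a^2$. The conditional law of $x_0$ given $x_{t_1}=y$ is an exponential tilt with parameter $\theta=ay/v$. Its potential has Hessian at least $(a^2/v-L)I\succeq I$. It therefore satisfies the Poincaré inequality with constant one.

We use the standard Appell tensors (see, for example, Balasubramanian and Kasiviswanathan, 2026),
$$A_j(x)=\nabla_z^j\big|_{z=0}\frac{e^{z\cdot x}}{\mathbb E_\theta e^{z\cdot x_0}}.$$
For $j\ge1$ they have mean zero. For a symmetric tensor $U$, the gradient of $\langle U,A_j\rangle$ is $j$ times the contraction of $U$ with $A_{j-1}$. Iterating the Poincaré inequality gives $\mathbb E_\theta\langle U,A_j\rangle^2\le(j!)^2|U|^2$. By duality,
$$\big|\nabla_\theta^j\,\mathbb E_\theta[w\cdot x_0]\big|=\big|\mathbb E_\theta[(w\cdot x_0)A_j(x_0)]\big|\le j!\sqrt{\mathrm{Var}_\theta(w\cdot x_0)}\le j!.$$
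Since $s^q(y)=(a\,\mathbb E_\theta x_0-y)/v$, this proves (11).

In particular, $s^q$ is $L_1$-Lipschitz for a constant $L_1$. Since $\mathbb E_qs^q=0$, we also have $|s^q(0)|\le C\sqrt d$.

### Contraction in constant time

Let $P_t^q$ be the semigroup of $dX_t=s^q(X_t)\,dt+\sqrt2\,dB_t$. If $X_0=x$, then $X_t+(1-t)(y-x)$ starts at $y$ and ends at $X_1$. It solves the same equation with an extra drift of norm at most $(1+L_1)|x-y|$. Girsanov's theorem and joint convexity give
$$\mathrm{KL}(\mu P_1^q\|q)\le\tfrac14(1+L_1)^2W_2^2(\mu,q).$$
Under $\mathrm{LS}(K,0)$, relative entropy decays along the semigroup by the factor $e^{-2t/K}$. Also $W_2^2(\cdot,q)\le2K\,\mathrm{KL}(\cdot\|q)$ (Otto and Villani, 2000). Hence there is a constant $T$ such that
$$W_2(\mu P_T^q,q)\le\tfrac18W_2(\mu,q)\qquad\text{for all }\mu,q\in\mathcal Q.\tag{12}$$

### Covering the Langevin chains

Fix $\mu\in\mathcal Q$. For each $q\in\mathcal Q$, consider the additive noise model
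$$z_0\sim\mu,\qquad z_{i+1}=z_i+h\,s^q(z_i)+\sqrt{2h}\,g_{i+1},\qquad h=T/J,$$
with independent standard Gaussian vectors $g_i$. Synchronous coupling and Grönwall's inequality give the standard Euler bound $W_2(\mathrm{Law}(z_J),\mu P_T^q)\le C\sqrt{dh}$. Choose $J=\lceil Cd/\rho^2\rceil$ so that this is at most $\rho/16$.

Each step multiplies the log-Sobolev constant by at most $(1+hL_1)^2$ and then adds $2h$. Every $z_i$ therefore satisfies $\mathrm{LS}(e^{2L_1T}(K+2T),0)$. It has a smooth positive density and fourth moment at most $Cd^2$.

By (11), Lemma 2 applies under the law of $z_i$ to each coordinate of the scores, with $R=C\sqrt d$ and $M=Ck$. The transition kernels for $q$ and $q'$ at $z$ differ by at most $\sqrt h\,|s^q(z)-s^{q'}(z)|$ in total variation. Taking $k=\lceil C\ell\rceil$, we meet the hypothesis of Lemma 3 with
$$\eta=\frac{c\rho^4}{d^2J^2},\qquad\log N\le C\ell^2\log d .$$
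For laws with fourth moment at most $Cd^2$, a maximal coupling gives $W_2^2\le Cd\sqrt{\mathrm{TV}}$. For small $c$, the laws of $z_J$ within one part are thus at Wasserstein distance at most $\rho/8$.

Consequently, for each fixed $\mu$, the class $\mathcal Q$ splits into at most $\exp(d^{C\ell^2})$ parts, within each of which
$$W_2(\mu P_T^q,\mu P_T^{q'})\le\rho/4.\tag{13}$$

### Putting things together

Let $\mathcal C\subset\mathcal Q$ have $W_2$-diameter at most $A$, where $A\ge\rho$. Choose $\mu\in\mathcal C$ and split $\mathcal C$ as above. By (12) and (13), each new part has diameter at most
$$A/8+\rho/4+A/8\le A/2 .$$
The whole class has diameter at most $2\sqrt{Kd}$. After $O(\ell)$ rounds, we have at most $\exp(d^{C\ell^2})$ parts of diameter at most $\rho$.

For each part, choose a law $p'$ satisfying Assumption 4 with $p'_{t_1}$ in that part. For the part containing $p_{t_1}$, joint convexity and the Gaussian formula for relative entropy give
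$$\mathrm{KL}(p_{t_0}\|p'_{t_0})\le\frac{W_2^2(p_{t_1},p'_{t_1})}{2(e^{t_0-t_1}-1)}\le\frac{\rho^2}{t_0}=\frac\varepsilon2 .$$

Add noise to the observations to obtain samples from $p_{t_0}$, and maximize the likelihood over the chosen laws $p'_{t_0}$. These Gaussian mixtures satisfy $|\log p'_{t_0}(x)|\le C(d+|x|^2)$, with the lower bound given by Jensen's inequality. The log-Sobolev inequality shows that $|x|^2$ has sub-exponential norm $O(d)$ under $p_{t_0}$. Lemma 4 now gives $\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le\varepsilon$ at the stated sample size, and (4) completes the proof. ∎
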